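# UNIQUENESS OF WEIGHTS FROM THE FEWEST SAMPLES: A CLASSIFICATION OF BOUNDED CONTINUOUS ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A neural net is trained on finitely many examples, and these are seldom chosen by the designer. The classical uniqueness theorems start instead from the complete input/output map. This is so for the single-hidden layer results of Sussmann [12] and of Albertini, Sontag, and Maillot [1], and for their multilayer extensions [5, 13]. To rule out a second perfect fit to the training data, one needs to know: (i) how many samples, placed arbitrarily, determine a net, and (ii) which activation functions require the fewest.

A first step appears in [1]. For the activation tanh, when all input weights are equal, Cauchy's determinant shows that any $l$ samples separate the combinations of $l$ units. That argument breaks down when both weights and offsets vary. For this case [1] proves linear independence only, and remarks that a clean description of the activations with independent units seems difficult.

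Later work has dealt mostly with specially placed samples. An analytic model with $r$ parameters is determined by $2r+1$ generic ones ([11]; see also [6]), and explicit sample sets of exponential size are given for tanh in [15]. For arbitrary samples one must count zeros, and linear bounds are known for a few special functions. Kalai, Moitra, and Valiant [8] bound by $2n-2$ the zeros of a combination of $n$ Gaussians with distinct variances. Binyamini, Kiro, Logunov, Novikov, and Zakharov [2] have recently obtained linear bounds for combinations of radicals of quadratics.

Here we answer (ii) among all bounded continuous activations, for nets with one input and a single hidden layer of $n$ units. The weights and offsets are unrestricted. No such activation gets by with fewer than $4n$ arbitrary samples. The number $4n$ suffices for every $n$ *if and only if the activation is, up to affine changes, the distribution function of a Gaussian or of a Student law*. Thus $\arctan x$, $x/\sqrt{1+x^2}$, and the error function are optimal, and the standard sigmoid is not.

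We also show that any other odd continuous activation with a finite nonzero limit at infinity needs more than $(4+\varepsilon)n$ arbitrary samples, for some $\varepsilon>0$ and all large $n$. Among strictly increasing bounded continuous activations, the same Gaussian and Student functions are exactly those whose one-input nets have the least Vapnik–Chervonenkis dimension for every $n$.

The sufficiency half belongs to the circle of ideas of [2, 8], and we include its short proof without claiming it as new. Our contribution is the converse, which assumes no smoothness. It is an analogue, for translations and dilations together, of Schoenberg's description [9] of the totally positive translation kernels. Schoenberg's theorem is the first step of the proof. The remaining steps let units merge, and show that the limits have too many zeros unless the activation solves one of two differential equations.

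## 2 Single-Hidden Layer Nets

Throughout, $\sigma:\mathbb R\to\mathbb R$ is bounded, continuous, and not constant. Let $\mathcal N_n$ be the set of behaviors of nets with one input and $n$ hidden units, that is, of functions
$$f(x)=c_0+\sum_{i=1}^n c_i\,\sigma(b_ix+\beta_i)$$
with arbitrary real parameters. We refer to these functions simply as nets. Let $Z(n)\le\infty$ be the supremum of the number of distinct real zeros of those $f\in\mathcal N_n$ that do not vanish identically.

The differences of elements of $\mathcal N_n$ make up $\mathcal N_{2n}$. So $Z(2n)+1$ is the least number of samples which, wherever they are placed, determine an element of $\mathcal N_n$. A function *has $k$ sign changes* if it takes nonzero values of alternating signs at $k+1$ increasing points.

**Definition 2.1** The function $\sigma$ satisfies the *sampling property* ("**SP**") if, for every $n$, two elements of $\mathcal N_n$ that agree at $4n$ distinct points are equal. □

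We also recall the *independence property* **IP** of [1]. It asks that $1$ and the $\sigma(b_ix+\beta_i)$ be linearly independent whenever all $b_i\ne0$ and $(b_i,\beta_i)\neq\pm(b_j,\beta_j)$ for $i\ne j$.

### 2.1 Lower Bounds

We first explain the number $4n$. The device of using one shallow unit together with several steep ones comes from [10].

**Lemma 2.2** Assume that $\sigma$ has distinct limits at $\pm\infty$. Let $x_1<\dots<x_N$ satisfy $\sigma(x_1)<\dots<\sigma(x_N)$. Then every sequence of signs with at most $2n-1$ changes is taken at these points by some $f\in\mathcal N_n$.

*Proof.* Reversing all signs if needed, at most $n-1$ changes go from $+$ to $-$. Cut the sequence at these places. In each block the minus signs precede the plus signs, so $\sigma(x)-\tau$ has the required signs there for some constant $\tau$. We thus need $\sigma$ minus a step function with at most $n-1$ jumps. A jump at $y$ is supplied by a multiple of $\sigma(b(x-y))$ with $b$ large. ∎

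**Lemma 2.3** Always $Z(n)\ge 2n-1$. If $Z(1)<\infty$, then $\sigma$ has limits at $\pm\infty$. If the limits exist and are equal, some $f\in\mathcal N_n$ has $2n$ sign changes.

*Proof.* If a limit fails to exist, $\sigma$ takes some value infinitely often, and $Z(1)=\infty$. If the limits are equal, we may assume that they vanish and that $\sigma(0)=1$. Then $-\frac12+\sum_{i=1}^n\sigma(b(x-i))$ has $2n$ sign changes for large $b$. Otherwise we may assume $\sigma(-\infty)<\sigma(+\infty)$. Apply Lemma 2.2 to the points where $\sigma$ first reaches each of $2n$ increasing intermediate levels. ∎

**Remark 2.4** Little is gained by choosing the samples. Suppose that $\sigma$ satisfies **IP** and that one particular set $x_1,\dots,x_N$ determines the elements of $\mathcal N_n$. Map the half-plane $b>0$ into $\mathbb R^N/\mathbb R(1,\dots,1)$ by $(b,\beta)\mapsto(\sigma(bx_j+\beta))_j$. Any $2n$ distinct points then have linearly independent images.

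Cohen and Handel [3] proved that a continuous map $\mathbb R^2\to\mathbb R^d$ sending any $k$ distinct points to independent vectors must have $d\ge 2k-\mathrm{wt}(k)$, where $\mathrm{wt}(k)$ is the number of ones in the binary expansion of $k$. Hence $N\ge 4n+1-\mathrm{wt}(n)$. This equals $4n$ when $n$ is a power of two, although there are only $3n+1$ parameters. □

### 2.2 The Property SP

Let
$$\sigma_\nu(x)=\int_0^x\frac{dy}{(1+y^2)^{(\nu+1)/2}}\quad(0<\nu<\infty),\qquad \sigma_\infty(x)=\int_0^xe^{-y^2}dy .$$
For instance, $\sigma_1=\arctan$ and $\sigma_2(x)=x/\sqrt{1+x^2}$. We say that $\sigma$ is *of Student type* if $\sigma(x)=a\,\sigma_\nu(bx+\beta)+c$ with $ab\neq0$ and $0<\nu\le\infty$. Affine changes of this kind do not alter the sets $\mathcal N_n$.

**Theorem 1** *For a bounded, continuous, nonconstant $\sigma$, the following are equivalent:*

1. *$\sigma$ satisfies* **SP**.
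2. *$Z(n)=2n-1$ for all $n$.*
3. *$\sigma$ is of Student type.*

**Theorem 2** *Let $\sigma$ be odd and continuous, with a finite nonzero limit at $+\infty$. If $\sigma$ is not of Student type, then $\liminf_{n\to\infty} Z(n)/n>2$.*

Theorem 2 applies to tanh, whose derivative decays neither like a power nor like a Gaussian. Oddness need not be assumed in Theorem 1, because two units already force it.

**Lemma 2.5** Assume that $\sigma$ has limits at $\pm\infty$ and that no element of $\mathcal N_2$ has four sign changes. Then, for some $\beta$, the function $\sigma(\beta+x)-\sigma(\beta)$ is odd and has a nonzero limit at $+\infty$.

*Proof.* The limits are distinct, by Lemma 2.3. Pick $\beta$ so that $\sigma(\beta)$ is their mean. The even function $g(x)=\sigma(\beta+x)+\sigma(\beta-x)-2\sigma(\beta)$ vanishes at $0$ and at $\pm\infty$. If some $g(x_1)$ were nonzero, $g-g(x_1)/2$ would have four sign changes. ∎

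The proofs of the theorems are completed in Section 5.

## 3 Sufficiency

We use Weinstein's axially symmetric potentials [14] and a count of nodal domains. The potentials play the role that heat flow has in [8].

**Lemma 3.1** For $\alpha>0$ and $s_i>0$, the function $g(x)=\sum_{i=1}^n c_i\big((x-\mu_i)^2+s_i^2\big)^{-\alpha}$ has at most $2n-2$ sign changes.

*Proof.* We may assume that the points $p_i=(\mu_i,s_i)$ are distinct and the $c_i$ nonzero. Put
$$U_i(x,y)=\int_0^\pi R_i^{-\alpha}\sin^{2\alpha-1}\!\phi\;d\phi,\qquad R_i=(x-\mu_i)^2+y^2+s_i^2-2ys_i\cos\phi .$$
This function is even in $y$, smooth away from $(\mu_i,\pm s_i)$, and tends to zero at infinity. By Fatou's lemma it tends to $+\infty$ at $p_i$. With $L=\partial_x^2+\partial_y^2+(2\alpha/y)\partial_y$, differentiation gives
$$\sin^{2\alpha-1}\!\phi\;L(R_i^{-\alpha})=\frac{2\alpha s_i}{y}\,\frac{\partial}{\partial\phi}\Big(R_i^{-\alpha-1}\sin^{2\alpha}\!\phi\Big),$$
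so $LU_i=0$. On $y=0$ this equation reads $\partial_x^2U_i+(1+2\alpha)\partial_y^2U_i=0$.

View $u=\sum c_iU_i$ as a continuous map from the closed half-plane $y\ge0$ into $[-\infty,\infty]$. Its restriction to $y=0$ is a positive multiple of $g$. Let $g$ alternate in sign at $x_0<\dots<x_k$, and take $0<\eta<\min_j|u(x_j,0)|$.

Each component $\Omega$ of $\{u>\eta\}$ is bounded, and we claim that it contains some $p_i$. Otherwise, for small $\varepsilon>0$, the function $u+\varepsilon x^2$ attains its maximum over $\overline\Omega$ at a point of $\Omega$. There $u_y=0$, $u_{yy}\le0$, and $u_{xx}<0$ (by evenness, also if $y=0$), contradicting the equation. The same holds for $\{u<-\eta\}$. So the two sets have at most $n$ components in all.

Label each $x_j$ by its component. Consecutive labels differ. No pattern $a\dots b\dots a\dots b$ occurs, since disjoint paths in a half-plane cannot join interlaced pairs of boundary points. A word on $n$ letters with these two properties has length at most $2n-1$ ([4]). Thus $k\le2n-2$. ∎

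**Corollary 3.2** If $\sigma$ is of Student type, then $Z(n)\le2n-1$.

*Proof.* For $f\in\mathcal N_n$, the derivative $f'$ has at most $2n-2$ sign changes. If $\nu<\infty$ this is Lemma 3.1. If $\nu=\infty$ it follows by passing to the limit in $(1+y^2/\alpha)^{-\alpha}\to e^{-y^2}$. Since $f$ is analytic, either $f\equiv0$ or $f'$ changes sign between any two zeros of $f$. ∎

## 4 Necessity

This section is devoted to the following result, whose hypotheses remain in force throughout it.

**Proposition 4.1** Let $\sigma$ be odd and continuous, with $\sigma(+\infty)=1$, and not constant on any half-line. Assume that, for each $n$, no element of $\mathcal N_n$ has $2n+1$ sign changes. Then $\sigma$ is of Student type.

For a function $F$ on $\mathbb R\setminus\{0\}$, write $\mathrm{alt}(F)\ge p$ if $F$ takes nonzero values of alternating signs at some points
$$-x_p<\dots<-x_0<x_0<\dots<x_p .$$
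For odd $F$, this just counts the sign changes on $(0,\infty)$.

Let $\overline{\mathcal N}_n$ be the closure of $\mathcal N_n$ in the topology of pointwise convergence on $\mathbb R\setminus\{0\}$. It is stable under scalar multiples and dilations, and $\overline{\mathcal N}_n+\overline{\mathcal N}_{n'}\subseteq\overline{\mathcal N}_{n+n'}$. Finitely many strict inequalities survive approximation, so our hypothesis gives
$$\mathrm{alt}(F)\le n-1\qquad\text{for all }F\in\overline{\mathcal N}_n. \tag{1}$$

We call $x\to0^+$ and $x\to+\infty$ the two *ends*. Sign changes will be produced in two ways.

**Lemma 4.2** (a) In a space of odd functions of dimension $p+1$, the elements with $\mathrm{alt}\ge p$ form a nonempty open set.

(b) Let $\mathrm{alt}(F)\ge p\ge0$. Let $u_1,\dots,u_r$ be odd, continuous on $(0,\infty)$, and nonzero near one of the ends. Assume that $F(\pm x)=o(u_1(x))$ and $u_j=o(u_{j+1})$ at that end. Then $\mathrm{alt}(F+\sum\eta_ju_j)\ge p+r$ for suitable real $\eta_j$.

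*Proof.* For (a), choose $p+1$ positive points at which evaluation is an isomorphism, and interpolate alternating values.

For (b), take $\eta_1\ne0$ so small that $F+\eta_1u_1$ keeps the signs of $F$ at the points $\pm x_j$. Choose its sign so that, near the end, $\eta_1u_1$ is opposite to the value of $F$ at the $x_j$ closest to that end. This gives one more pair of points. Repeat with $u_2,\dots,u_r$. ∎

### 4.1 Nets with No Offsets

Let $\varphi(t)=\sigma(e^t)$. By (1), a combination of $n$ translates of $\varphi$ has at most $n-1$ sign changes. In particular $\varphi\ge0$.

**Lemma 4.3** All determinants $\det[\varphi(y_i-t_j)]$ with $y_1<\dots<y_n$ and $t_1<\dots<t_n$ are nonnegative. Moreover $\varphi(t)=O(e^{2\omega t})$ as $t\to-\infty$, for some $\omega\in(0,\frac12)$.

*Proof.* We use a theorem from [7]: if no combination of $n$ independent continuous functions $u_j$ has $n$ sign changes, then $\det[u_j(y_i)]$ does not take both signs on increasing tuples.

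Suppose that any $n$ distinct translates of $\varphi$ are independent. Each increasing tuple $(t_j)$ then has a well-defined sign. This sign is locally constant, and hence constant. For $t_j=2jT$ and $y_i=(2i+1)T$, the matrix tends as $T\to\infty$ to a triangular one with unit diagonal. So the sign is positive.

Two distinct translates are independent, because $\varphi(-\infty)=0$ and $\varphi(+\infty)=1$. This settles $n=2$, which gives
$$\varphi(t-h)\varphi(a)\le\varphi(t)\varphi(a-h)\qquad(t<a,\ h>0).$$
Choose $a$ and $h$ with $\varphi(a)>0$ and $\varphi(a-h)\le\varphi(a)/2$. Then $\varphi(t-h)\le\varphi(t)/2$ for $t<a$, which proves the decay. Now $e^{-\omega t}\varphi(t)$ is integrable, and its Fourier transform is nonzero near the origin. So any number of distinct translates are independent. ∎

Schoenberg's theorem [9] concerns a function $\Lambda$ with $0<\int\Lambda<\infty$ for which all determinants as in Lemma 4.3 are nonnegative. It states that, in a strip around the imaginary axis, the reciprocal of $\int\Lambda(t)e^{-st}dt$ equals
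$$Ce^{-\gamma s^2+\delta s}\prod_j(1+\delta_js)e^{-\delta_js},\qquad C>0,\quad\gamma\ge0,\quad\delta,\delta_j\in\mathbb R,\quad\sum\delta_j^2<\infty. \tag{2}$$

We apply this to $\Lambda(t)=e^{-\omega t}\varphi(t)$. It follows that the Mellin transform
$$M(s)=\int_0^\infty\sigma(x)\,x^{-s-1}dx\qquad(0<\mathrm{Re}\,s<2\omega)$$
extends to a meromorphic function with no zeros and only real poles. The pole at $0$ is simple, since $sM(s)\to1$ as $s\downarrow0$. We keep the letter $\gamma$ for the constant in (2).

**Lemma 4.4** Either $\gamma>0$ or $M$ has infinitely many poles.

*Proof.* Otherwise $M(s)=x_0^{-s}/q(s)$, with $x_0>0$ and $q$ a polynomial of some degree $r+1$. We invert by partial fractions. For $x>x_0$, $\sigma(x)$ is the sum of the residues of $M(s)x^s$ at the poles $s\le0$. For $0<x<x_0$, it is minus the sum at the positive poles. These two analytic expressions differ by a function vanishing at $x_0$ to order exactly $r$, and $r\ge1$ by continuity. There is a negative pole, since $\sigma$ is not constant for $x>x_0$.

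Let $\Delta_hg(x)=g(x+h)-2g(x)+g(x-h)$ and $k=r+2$. As $h\downarrow0$, the function $h^{-r}(\Delta_h^k\sigma)(x_0+hy)$ tends to a nonzero multiple of $\Delta_1^k(y_+^r)$. This limit is continuous and compactly supported, and its Fourier transform vanishes at the origin to order exactly $2k-r-1$. It is thus orthogonal to the polynomials of lower degree, so it has $2k-r-1$ sign changes. Hence $\mathrm{alt}(\Delta_h^k\sigma)\ge2k-r-1$ for small $h$.

At $+\infty$ we have $\Delta_h^j\sigma\sim h^{2j}\sigma^{(2j)}$. Because of the negative pole, these functions are eventually nonzero, and of strictly decreasing size as $j$ increases. Lemma 4.2(b) gives a combination of them, with $0\le j\le k$, for which $\mathrm{alt}\ge3k-r-1=2k+1$. This combination lies in $\mathcal N_{2k+1}$, contradicting (1). ∎

By (2) and Lemma 4.4, $M$ decreases faster than any power of $|\mathrm{Im}\,s|$, uniformly in vertical strips. Thus
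$$\sigma(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,s=\omega}M(s)\,x^s\,ds\qquad(x>0), \tag{3}$$
and $\sigma$ is infinitely differentiable away from $0$.

Moving the line of integration gives an asymptotic expansion at each end, which may be differentiated termwise. The poles $e>0$ belong to the end $0^+$, and the poles $e\le0$ to the end $+\infty$. A pole $e$ of order $\ell(e)$ contributes $x^e$ times a polynomial in $\log x$ of degree exactly $\ell(e)-1$.

### 4.2 Small Offsets

Let $c,a,\beta$ be smooth near $t=0$, with $a(0)=\beta(0)=0$, and let $[t^N]$ denote the $N$th Taylor coefficient at $0$. An $N$th derivative is a limit of difference quotients on $N+1$ points. Therefore
$$[t^N]\;c(t)\,\sigma\big(e^{a(t)}x+\beta(t)\big)\ \in\ \overline{\mathcal N}_{N+1}. \tag{4}$$
Put $\theta=x\,d/dx$, so that $g(e^tx)$ has the Taylor series $e^{t\theta}g$. In particular, $P(\theta)\sigma\in\overline{\mathcal N}_{N+1}$ for every polynomial $P$ of degree at most $N$.

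Fix an end. The *terms* $x^e|\log x|^j$ are totally ordered by their size at that end. Call a term *native* if $e$ is a pole belonging to the end and $j<\ell(e)$.

The next lemma is the main step. Nets without offsets already attain the bound (1), and offsets cost no additional units. So offsets must be unable to create any new term.

**Lemma 4.5** At either end, every term in the expansion of $\sigma''$ is native.

*Proof.* Suppose not, and let $w=x^e|\log x|^j$ be the largest non-native term that occurs, with coefficient $\kappa\ne0$. No higher power of the logarithm accompanies $x^e$ in $\sigma''$.

Let $w_1,\dots,w_r$ be the native terms larger than $w$, in decreasing order, with exponents $e_1,\dots,e_r$. These exponents differ from $e$, the span of the $w_i$ is invariant under $\theta$, and all other native terms are $o(w)$. Put $R_i(\theta)=\prod_{l<i}(\theta-e_l)$. For $i\le r$, the function $R_i(\theta)\sigma$ is asymptotic to a nonzero multiple of $w_i$. If $R_{r+1}$ divides $P$, then $P(\theta)\sigma=o(w)$.

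Choose a monic polynomial $T$, of degree $K\ge r+2$, such that $T(\theta)$ annihilates all terms of $\sigma'$ which have exponent $e$ or are larger than $w$. Let $N=2K+1$.

The functions $\theta^i\sigma$ are independent, since their Mellin transforms are $s^iM(s)$. By Lemma 4.2(a), there is a multiple $P$ of $R_{r+1}$, with leading term $\theta^N/N!$, such that $E=P(\theta)\sigma$ satisfies
$$\mathrm{alt}(E)\ge N-r .$$
For a real $z$ to be chosen, let $Q(\theta)=(\theta+z)T(\theta)/(K+1)!$. Both $E$ and $Q(\theta)\sigma'$ are $o(w)$.

Let $R$ be any polynomial of degree at most $N-2$. Define polynomials $c(t)=1+c_1t+\cdots$ and $d(t)=1+d_1t+\cdots$ by
$$[t^N]\,c(t)e^{t\theta}=(P+R)(\theta),\qquad[t^{K+1}]\,d(t)e^{t\theta}=Q(\theta).$$
Here $c_1$ does not depend on $R$, and $d_1$ is a nonconstant affine function of $z$. Use (4) with $a(t)=t$ and $\beta(t)=v\,t^Kd(t)/c(t)$. Since $3K>N$, only the terms of order at most two in $\beta$ contribute. We obtain
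$$(P+R)(\theta)\sigma+v\,Q(\theta)\sigma'+\tfrac12v^2(\theta+\lambda)\sigma''\ \in\ \overline{\mathcal N}_{N+1},\qquad\lambda=2d_1-c_1. \tag{5}$$
This holds for all real $v$ and all such $R$, and $\lambda$ can be given any value through the choice of $z$.

The function $(\theta+\lambda)\sigma''$ is a combination of $w_1,\dots,w_r$, plus $(e+\lambda)\kappa w+o(w)$. So there is a combination $\tilde R$ of $R_1,\dots,R_r$ for which
$$G=(\theta+\lambda)\sigma''-\tilde R(\theta)\sigma=(e+\lambda)\kappa w+o(w).$$
Choose $\lambda$ so that $(e+\lambda)\kappa$ is opposite in sign to $E$ at its positive alternation point closest to the end.

For small $v\ne0$, the function $F=E+vQ(\theta)\sigma'+\frac12v^2G$ keeps the signs of $E$ at all alternation points. Near the end, $F(\pm x)\sim\pm\frac12v^2G(x)$. Thus $\mathrm{alt}(F)\ge N-r+1$.

Finally, apply Lemma 4.2(b) with $R_r(\theta)\sigma,\dots,R_1(\theta)\sigma$. The result is still of the form (5), and has $\mathrm{alt}\ge N+1$. This contradicts (1). ∎

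Differentiating $x^e$ times a polynomial in $\log x$ twice lowers $e$ by two. The degree of the polynomial is preserved, except that it drops by one if $e$ is $0$ or $1$. Lemma 4.5 therefore has the following consequences.

- A positive pole $e\neq1$ forces a positive pole $e-2$ of at least the same order, and a pole at $1$ is simple. So the positive poles are simple, and are the first $p$ odd integers $1,3,5,\dots$, for some $0\le p\le\infty$. In particular, $\sigma$ is infinitely differentiable on all of $\mathbb R$.
- If $e<0$ is a pole, then so is $e-2$.

### 4.3 Nearly Equal Weights

**Lemma 4.6** Assume that $M$ has a negative pole, and let $-\nu$ be the largest. Then $p=\infty$, and the negative poles are exactly $-\nu,-\nu-2,-\nu-4,\dots$, all simple.

*Proof.* Let $k\ge3$. In (4), take $N=2k$, $\beta(t)=t$, and $a(t)=\varepsilon_1t^{2k-2}+\varepsilon_2t^{2k}$, with $c(t)=1+c_2t^2+\cdots$ even. Since $a(t)^2=o(t^{2k})$, the result is
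$$\frac{\sigma^{(2k)}}{(2k)!}+\sum_{j<k}c_{2k-2j}\frac{\sigma^{(2j)}}{(2j)!}+\frac{\varepsilon_1}2\,\theta\sigma''+(\varepsilon_2+c_2\varepsilon_1)\,\theta\sigma .$$
By (1), then,
$$\mathrm{alt}(\sigma^{(2k)}+u)\le2k\quad\text{for all }u\in V_k=\mathrm{span}\{\sigma,\sigma'',\dots,\sigma^{(2k-2)},\theta\sigma,\theta\sigma''\}. \tag{6}$$
At $+\infty$, the $k+1$ elements
$$\sigma,\ \theta\sigma,\ \sigma'',\ \sigma^{(4)},\ \dots,\ \sigma^{(2k-2)} \tag{7}$$
of $V_k$ have leading exponents $0,-\nu,-\nu-2,\dots,-\nu-2k+2$. All are larger than $\sigma^{(2k)}$. Lemma 4.2(b) and (6) give $\mathrm{alt}(\sigma^{(2k)})\le k-1$.

If $p<\infty$, all derivatives of order above $2p$ vanish at both $0$ and $+\infty$, and none vanishes identically. Rolle's theorem on $(0,\infty)$ gives $\mathrm{alt}(\sigma^{(2k)})\ge2k-2p-1$, which is impossible for large $k$. So $p=\infty$.

Rolle's theorem on $\mathbb R$ shows that $\sigma^{(2k)}$ has $2k-1$ sign changes, so $\mathrm{alt}(\sigma^{(2k)})=k-1$. The functions (7) thus use up all the room in (6). By Lemma 4.2(b), every leading term at $+\infty$ of an element of $V_k$, if larger than that of $\sigma^{(2k)}$, is the leading term of one of them.

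Let $\psi=\sigma''$. We construct numbers $a_j$ such that, at $+\infty$,
$$\theta\psi-\sum_{j<i}a_j\psi^{(2j)}=O(\psi^{(2i)})\qquad\text{for every }i\ge0 .$$
This is clear for $i=0$. Given it for $i$, choose $a_i$ so that the next remainder is $o(\psi^{(2i)})$. By the previous paragraph with $k=i+3$, that remainder is $O(\psi^{(2i+2)})$.

Write $\psi_e$ for the part of the expansion of $\psi$ with exponent $e$. We have shown that
$$(\theta-a_0)\psi_e=\sum_{j\ge1}a_j\,(\psi_{e+2j})^{(2j)} .$$
For the top exponent $e=-\nu-2$ the right side vanishes. Hence $a_0=-\nu-2$, and this part has no logarithm. For any other $e$, the operator $\theta-a_0$ is invertible on $x^e\,\mathbb R[\log x]$ and preserves degrees.

By descending induction, $\psi_e$ has no logarithm, and vanishes unless $e$ is one of $-\nu-2,-\nu-4,\dots$. So the negative poles are simple and lie in the stated progression. They fill it, by Lemma 4.5. ∎

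### 4.4 A Differential Equation

All poles of $M$ are now known. Comparing (2) with the product formula for $1/\Gamma$, we find
$$M(s)=C\,e^{\gamma s^2+\delta s}\,\frac{A(s)B(s)}{s}$$
for new real constants $C$ and $\delta$. Here $A(s)=\Gamma(\frac{1-s}2)$ if $p=\infty$, and $A(s)=\prod_{j=1}^p(2j-1-s)^{-1}$ otherwise. Similarly $B(s)=\Gamma(\frac{s+\nu}2)$ if there are negative poles, and $B=1$ otherwise. It follows that
$$(s+1)(s+2)M(s+2)=\rho^sH(s)M(s),\qquad\rho=e^{4\gamma},$$
where, for some $\kappa>0$,
$$H(s)=\begin{cases}-\kappa s(s+\nu)&\text{if there are negative poles,}\\-\kappa s&\text{if there are none and }p=\infty,\\ \kappa s(s-2p+1)&\text{if }p<\infty.\end{cases}$$

Differentiate (3) twice and replace $s$ by $s+2$. The integrand $(s+1)(s+2)M(s+2)x^s$ has no poles for $\omega-2\le\mathrm{Re}\,s\le\omega$, so the line of integration may be moved back to $\mathrm{Re}\,s=\omega$. With $\tilde\sigma(x)=\sigma(\rho x)$, this gives
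$$\sigma''=H(\theta)\tilde\sigma . \tag{8}$$

**Lemma 4.7** The constant $\gamma$ is zero.

*Proof.* Suppose that $\rho>1$, and let $d=\deg H$. Let $W$ be spanned by the odd functions
$$\sigma,\quad\theta\sigma,\quad\sigma^{(4)},\quad\theta^j\tilde\sigma\ \ (0\le j\le d+1).$$
By (8), their Mellin transforms are $M(s)$ times, respectively,
$$1,\quad s,\quad\rho^{2s+2}H(s+2)H(s),\quad\rho^ss^j .$$
These are independent, so $\dim W=d+5$.

Take real $a_0,a_1,a_2$ and a polynomial $Q$ of degree at most $d$. For $t\ne0$, the function
$$\frac{\sigma(x+t)+\sigma(x-t)-(2-a_0t^4)\,\sigma(e^{-a_1t^4/2}x)}{t^4}-\frac{\big((H-t^2Q)(\theta)\tilde\sigma\big)(e^{-a_2t^2}x)}{t^2}$$
lies in $\mathcal N_3+\overline{\mathcal N}_{d+1}$. Its terms of order $t^{-2}$ cancel, by (8). As $t\to0$, it tends to
$$\tfrac1{12}\sigma^{(4)}+a_0\sigma+a_1\theta\sigma+\big(Q(\theta)+a_2\theta H(\theta)\big)\tilde\sigma .$$
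Scalar multiples of these limits are dense in $W$. Thus $W\subseteq\overline{\mathcal N}_{d+4}$. But Lemma 4.2(a) provides an element of $W$ with $\mathrm{alt}\ge d+4$, contradicting (1). ∎

*Proof of Proposition 4.1.* Since $\gamma=0$, there are infinitely many poles, by Lemma 4.4. Together with Lemma 4.6, this shows that $p=\infty$. Equation (8) is therefore one of
$$\sigma''=-\kappa x\,\sigma',\qquad(1+\kappa x^2)\,\sigma''=-\kappa(\nu+1)\,x\,\sigma' .$$
So $\sigma'$ is a multiple of $e^{-\kappa x^2/2}$ or of $(1+\kappa x^2)^{-(\nu+1)/2}$. ∎

## 5 Proofs of the Theorems and Consequences

*Proof of Theorem 2.* Normalize $\sigma(+\infty)=1$. If $\sigma$ is constant on a half-line, then $Z(n)=\infty$ for all $n$. Otherwise Proposition 4.1 gives an $n_0$ and an $f\in\mathcal N_{n_0}$ with $2n_0+1$ sign changes.

For any $k$, pick $x_1<\dots<x_k$ with $\sigma(x_j)=j/(k+1)$, and let
$$F(x)=c_0+c\,\sigma(x)+\sum_{j=1}^kf\big(b(x-x_j)\big).$$
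As $b\to\infty$, the value $F(x_j+y/b)$ tends to
$$f(y)+(j-1)f(+\infty)+(k-j)f(-\infty)+c_0+\frac{cj}{k+1}.$$
The terms after $f(y)$ are affine in $j$, so they vanish for suitable $c_0$ and $c$. For large $b$, then, $F$ has $2n_0+1$ sign changes near each $x_j$. Thus $Z(kn_0+1)\ge k(2n_0+1)$. Since $Z$ is nondecreasing, $\liminf Z(n)/n\ge2+1/n_0$. ∎

*Proof of Theorem 1.* Statement 3 implies 2, by Lemma 2.3 and Corollary 3.2, and 2 clearly implies 1. If **SP** holds, then $Z(2n)\le4n-1$ for all $n$. By Lemmas 2.3 and 2.5, an affine change makes $\sigma$ odd with a nonzero limit. Theorem 2 then gives 3. ∎

### 5.1 Classification Capacity

Let $\mathrm{VC}(n)$ be the Vapnik–Chervonenkis dimension of the family of sets $\{x:f(x)>0\}$, $f\in\mathcal N_n$.

**Theorem 3** *Let $\sigma$ be bounded, continuous, and strictly increasing. Then $\mathrm{VC}(n)\ge2n$, with equality for all $n$ if and only if $\sigma$ is of Student type.*

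*Proof.* By Lemma 2.2, any $2n$ points are shattered. On $2n+1$ points, all patterns occur except possibly the two alternating ones. We may subtract a small constant to make all signs strict. So $\mathrm{VC}(n)=2n$ precisely when no element of $\mathcal N_n$ has $2n$ sign changes. For functions of Student type this holds by Corollary 3.2. The converse follows from Lemma 2.5 and Proposition 4.1. ∎

We also obtain a converse to the zero bound of [8].

**Corollary 5.1** Let $g$ be an even continuous probability density with unbounded support. Then $g$ is a Gaussian or a scaled Student density if and only if, for every $n$, each combination of $n$ functions $g(b_ix+\beta_i)$, $b_i>0$, has at most $2n-2$ sign changes.

*Proof.* One direction is Lemma 3.1 and its Gaussian limit. For the other, apply Rolle's theorem and Proposition 4.1 to $\sigma(x)=2\int_0^xg$. ∎

**Remark 5.2** The assumption on the support cannot be dropped. A combination of $n$ uniform densities has at most $2n$ jumps and vanishes near $\pm\infty$, so it has at most $2n-2$ sign changes. Likewise, boundedness is needed in Theorem 1: for $\sigma(x)=e^x$, Descartes' rule gives $Z(n)\le n$, so **SP** holds. □

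### 5.2 Several Inputs

Finally we return to the weights. As in [1], a net $c_0+\sum c_i\sigma(B_iu+\beta_i)$ with $u\in\mathbb R^m$ is *irreducible* if all $c_i$ ($i\ge1$) and $B_i$ are nonzero and $(B_i,\beta_i)\ne\pm(B_j,\beta_j)$ for $i\neq j$.

**Corollary 5.3** Let $\sigma=\sigma_\nu$, $0<\nu\le\infty$. Take $4n^2(m-1)+1$ lines through the origin of $\mathbb R^m$, any $m$ of which span the space, and any $4n$ distinct points on each line. Two irreducible nets with at most $n$ units each that agree at these points differ only by sign-flips and node-permutations.

*Proof.* We first check **IP**. Differentiating a dependence relation gives a relation among functions $\sigma'((x-\mu_i)/s_i)$, with distinct pairs $(\mu_i,s_i)$ and $s_i>0$. Discard the terms with zero coefficient, and suppose that some remain.

For $\nu<\infty$ we argue as in [1]. Pick a term with least $s_i$ and continue analytically toward $\mu_i+\sqrt{-1}\,s_i$. Only that term is unbounded there. For $\nu=\infty$, the term with largest $s_i$, and among those the largest $\mu_i$, dominates as $x\to+\infty$. In both cases we have a contradiction.

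Now subtract the two nets and collect terms, using that $\sigma$ is odd. This leaves an irreducible net with $k\le2n$ units. At most $k^2\le4n^2$ of the vectors $B_i$ and $B_i\pm B_j$ ($i<j$) are nonzero, and each of these is orthogonal to at most $m-1$ of the lines. So some line is orthogonal to none of them.

The restriction to that line is irreducible. It has $4n$ zeros, so it vanishes identically, by Theorem 1. By **IP**, $k=0$ and the constant term is zero. Thus the units of the two nets cancel in pairs, which is the assertion. ∎
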